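# Stationary points of box-constrained elliptic least-squares problems are CLS-hard to compute

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of the squared residual of the five-point discretization of $-\Delta u+g(u)=z$ on the unit square, under fixed rational bounds $a\le u\le b$ with $a<0<b$. For $g(u)=e^u$, we prove that computing an $\varepsilon$-stationary point, with $\varepsilon$ given in binary, is CLS-complete. Hence, unless all of CLS is solvable in polynomial time, no globalized or multilevel Proximal Gauss–Newton method, nor any other algorithm, has a cost polynomial in the size of the data and in $\log(1/\varepsilon)$. Hardness holds for every nondecreasing, efficiently computable $g\in C^3$ with $g''(b)>0$, even if the maximum norm and $H^1$ seminorm of $z$ are at most $h^{-\gamma}$, where $h$ is the mesh size and $\gamma>0$ is any fixed number. The tolerances used are exponentially small in $1/h$. In contrast, for $g(u)=e^u$ and the $\ell^1$ norm of the residual, the undamped method reaches the global minimizer from every feasible point in $O(\log\log(1/\varepsilon))$ exact steps, uniformly in the mesh and the data.

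# Introduction

A common way to combine a nonlinear differential equation with a priori bounds on its solution is to minimize the residual over the admissible set. For a semilinear elliptic equation, discretization gives

$$\min_{u\in C}\ \Phi(u):=\frac12\|Au+g(u)-z\|^2,\qquad C=[a,b]^N, \tag{P}$$

where $A$ is the discrete Laplacian and the nondecreasing function $g$ acts componentwise. With $g(u)=e^u$, this is the problem on which Graziani [1] studies the Proximal Gauss–Newton (PGN) method of Salzo and Villa [2], a Levenberg–Marquardt regularization, and their multilevel versions. It is also a state-constrained optimal control problem, with the residual as the control.

The theorems in [1, 2] give linear convergence near a solution with small residual. Convergence from arbitrary initial guesses and the analysis of the multilevel methods are left open in [1]. Multilevel optimization [3] does admit globally convergent variants [4, 5], but their general complexity bounds for nonconvex problems are powers of $1/\varepsilon$. From a second-order or multigrid method one expects a cost that grows with the number of digits, $\log(1/\varepsilon)$.

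The structure of (P) makes this expectation plausible. The Jacobian is always invertible. Without the box there is exactly one stationary point, and for affine $g$ the problem is convex. We show that the expectation nevertheless fails, under a standard complexity assumption.

**Main result** (Theorems 3.2 and 3.3). *Consider (P) on the unit square with $g(u)=e^u$ and fixed rational $a<0<b$. Computing any $\varepsilon$-stationary point, with $\varepsilon$ given in binary, is CLS-complete. A box-constrained quadratic program in $m$ variables can be embedded in (P) on every sufficiently fine mesh, with data whose maximum norm and $H^1$ seminorm are bounded by a polynomial in $m$, independently of the mesh.*

The class CLS [10] equals PPAD $\cap$ PLS and captures the search for stationary points of general smooth functions on polytopes [11]. It contains simple stochastic games and P-matrix linear complementarity problems, for which no polynomial algorithm is known. Thus (P), in which only the right-hand side varies, is as hard as general smooth local optimization. This is a statement about high accuracy: our tolerances are exponentially small in $1/h$.

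Earlier work on the nonconvexity of semilinear control problems concerns global minimizers. Ahmad Ali, Deckelnick and Hinze [6] prove global optimality of stationary points with a small adjoint state. Pighin [7] and Christof and Hafemeyer [8] prove nonuniqueness for tracking problems. Critical points of residual minimization are examined in [9]. On the complexity side, the closest result is the CLS-completeness of box-constrained quadratic programming, due to Fearnley, Goldberg, Hollender and Savani [12]. There the whole Hessian is part of the input, and that theorem is the starting point of our reduction. To our knowledge, no hardness result was known for stationary points of a fixed monotone elliptic problem.

The work is organized as follows:

- **Chapter 1** fixes the setting and brings quadratic programs into a planar form.
- **Chapter 2** shows that a reduced Hessian of (P) can be prescribed exactly through the data.
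- **Chapter 3** controls all stationary points of the resulting problem and proves the main result.
- **Chapter 4** shows that the difficulty disappears when the residual is measured in $\ell^1$.
- **Conclusions & Outlook** collects the consequences and some open questions.

# Chapter 1. Preliminaries

In this chapter we define the computational problem and prepare the quadratic programs that will be reduced to it.

## 1.1 The model problem

Let $h=1/(n+1)$, $\Omega_h=\{1,\dots,n\}^2$ and $N=n^2$. The node $y$ represents the point $hy$ of $\Omega=(0,1)^2$. Distances between nodes are measured in the $\ell^1$ norm of $\mathbb Z^2$. For grid functions we set

$$\langle v,w\rangle=h^2\sum_y v(y)w(y),\qquad \|v\|^2=\langle v,v\rangle,\qquad |v|_{H^1}^2=\sum_{y\sim y'}(v(y)-v(y'))^2,$$

where the last sum runs over neighboring pairs in $\Omega_h$. The unweighted Euclidean norm is $|\cdot|$. The five-point Dirichlet Laplacian $A$ satisfies $A\succeq16I$ and $|v|_{H^1}^2\le\langle Av,v\rangle$.

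**Assumption 1.** *The bounds $a<0<b$ are rational. The function $g\in C^3([a,b])$ is nondecreasing, and $g''(b)>0$. The values of $g,g',g''$ at a rational point can be computed to $k$ digits in time polynomial in $k$ and the length of the argument.*

This assumption is in force in Chapters 1–3. It covers $e^u$, $u^3$ and $\sinh u$. It implies $g'(b)>0$, since $g'$ is nonnegative and strictly increasing near $b$.

With $F(u)=Au+g(u)-z$ and $L_u=A+\operatorname{diag}g'(u)$, we have

$$\nabla\Phi(u)=L_uF(u),\qquad \nabla^2\Phi(u)=L_u^2+\operatorname{diag}\big(F(u)g''(u)\big). \tag{1.1}$$

**Definition 1.1** (Approximate stationarity). *A point $u\in C$ is $\varepsilon$-stationary if*

$$\langle\nabla\Phi(u),u-v\rangle\le\varepsilon\qquad\text{for all }v\in C. \tag{1.2}$$

*The problem* STAT *asks for such a point, given the rational vector $z$ and $\varepsilon>0$ in binary.*

A small distance to an exact stationary point, or a short exact PGN step, implies (1.2) up to a factor polynomial in $n$ and $\|z\|_\infty$. Hardness of STAT therefore applies to these stopping criteria too.

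Constants in $\lesssim$ and $O(\cdot)$, and polynomials denoted by $\operatorname{poly}$, depend only on $g,a,b$.

## 1.2 Quadratic programs

Let $f(x)=\frac12x^\top Ex+c^\top x$ on $[0,1]^m$, where $E$ is symmetric and $E,c$ have integer entries.

**Theorem 1.2** ([12]). *Computing a KKT point of $f$ on $[0,1]^m$ is CLS-complete.*

It is then also CLS-hard, given $k$ in unary, to find $x\in[0,1]^m$ with

$$\nabla f(x)^\top(x-\tilde x)\le\nu:=2^{-k}\qquad\text{for all }\tilde x\in[0,1]^m. \tag{1.3}$$

Indeed, each coordinate with $|\partial_if(x)|>\sqrt\nu$ is within $\sqrt\nu$ of the appropriate bound. Fix these coordinates at their bounds. Minimize the largest violation of their KKT sign conditions and of $\partial_if=0$ for the other coordinates. This is a linear program whose coefficients do not involve $\nu$, and its value is at most $(1+\|E\|_\infty)\sqrt\nu$. For $k$ polynomial in the input length, the value must be zero, which gives an exact KKT point.

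Our construction produces one-sided constraints, so we first remove the upper bounds.

**Lemma 1.3** (From the box to the orthant). *Let $\Gamma=1+\sum|E_{ij}|+\sum|c_i|$, $\beta=24\Gamma^2/\nu$ and $\alpha=\nu/(8m)$. For $\xi=(x,x')\in\mathbb R^{2m}$, define the symmetric integer matrix $Q$ and the vector $\hat c$ by*

$$f(x)+\frac\beta2|x+x'-\mathbf 1|^2=\frac12\xi^\top Q\xi+\hat c^\top\xi+\text{const}.$$

*Then $\xi^\top Q\xi\ge|\xi|^2$ for $\xi\ge0$. Moreover, $\min(x,\mathbf 1)$ satisfies (1.3) whenever*

$$\xi_i\ge0,\qquad (Q\xi+\hat c)_i\ge-\alpha,\qquad \xi_i(Q\xi+\hat c)_i\le\alpha\qquad\text{for all }i. \tag{1.4}$$

*Proof.* For $\xi\ge0$ we have $|x+x'|\ge|\xi|$, so $\xi^\top Q\xi\ge(\beta-\Gamma)|\xi|^2$.

Set $\lambda_i=\beta(x_i+x_i'-1)$. The components of $Q\xi+\hat c$ are $\partial_if(x)+\lambda_i$ and $\lambda_i$. For $\tilde x_i\in[0,1]$, (1.4) gives

$$\partial_if(x)(x_i-\tilde x_i)=(\partial_if(x)+\lambda_i)(x_i-\tilde x_i)+\lambda_i(\tilde x_i-1)+\lambda_ix_i'-\lambda_i^2/\beta\le4\alpha .$$

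If $X=\max_ix_i>1$, then (1.4) at a maximizing index yields $\beta(X-1)\le\alpha+\Gamma X$. Hence $X-1\le4\Gamma/\beta$. Truncating $x$ at $1$ therefore changes the left side of (1.3) by at most $12\Gamma^2/\beta$. The total is at most $4m\alpha+12\Gamma^2/\beta=\nu$. □

## 1.3 Planar form

**Definition 1.4** (Reduction of a matrix). *A symmetric matrix $B$ reduces to $Q$ on an index set $T$ if its block outside $T$ is positive definite and the Schur complement of that block is $Q$.*

The gadgets in the next proof are exact quadratic analogues of the subdivision, cross and fork gadgets of Oliveira and Terhal [13].

**Lemma 1.5** (Planar form). *Let $Q$ be a symmetric integer matrix of order $2m$. In polynomial time one can compute a subgraph $\mathcal G$ of the square grid $\{0,\dots,W\}^2$, with $W\le\operatorname{poly}(m)$ and maximum degree at most three, and an integer matrix $B$ that reduces to $Q$ on a set of vertices. The off-diagonal entries of $B$ are nonzero exactly on the edges of $\mathcal G$, and $\max|B_{ij}|\le\operatorname{poly}(m)(1+\max|Q_{ij}|)^2$.*

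*Proof.* Start from the form $\xi^\top Q\xi$ and repeatedly add a square $(\zeta-\lambda(\xi))^2$, where $\zeta$ is a new variable and $\lambda$ is linear in the existing ones. The resulting matrix always reduces to $Q$, because the new variables enter through a triangular system with unit diagonal.

Draw the graph of $Q$ with polynomially many simple crossings, and use three operations.

1. *Subdivision.* For an edge $ij$ of weight $\omega$, add $(\zeta-\xi_i+\omega\xi_j)^2$. The edge becomes a path with weights $-1$ and $\omega$. In this way we can arrange that the edges used below have weights $\pm1$ and end at fresh vertices of degree two, apart from the vertex $i$ in operation 3.
2. *Crossing.* For crossing edges $ij$ and $kl$ of weights $\omega,\omega'$, add $(\zeta-\xi_i+\omega\xi_j-\xi_k+\omega'\xi_l)^2$. The two edges are replaced by a planar wheel with center $\zeta$.
3. *Degree reduction.* For consecutive edges $ij$ and $ik$ at a vertex $i$ of degree at least four, add $(\zeta-\xi_i+\omega\xi_j+\omega'\xi_k)^2$. They are replaced by the edge $i\zeta$ and the triangle $\zeta jk$. The degree of $i$ drops by one, while $\zeta,j,k$ have degree three.

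Polynomially many operations give a planar graph of maximum degree at most three. Such a graph has an orthogonal grid drawing of polynomial size, computable in polynomial time [14]. Finally, subdivide its edges at all grid points. Every weight is, up to sign, $1$ or an entry of $Q$, which gives the bound on $B$. □

# Chapter 2. Prescribing the reduced Hessian

For any $\bar u$ and $r$, the choice $z=A\bar u+g(\bar u)-r$ gives $F(\bar u)=r$. By (1.1), the residual affects only the diagonal of the Hessian. If $r$ stays bounded under mesh refinement, this effect is of relative size $h^4$.

We therefore work on two scales. Regions whose physical size does not shrink with the mesh are brought close to instability, so that they amplify small changes of the diagonal. Chains of single nodes couple these regions. The idea of realizing a matrix by weakly coupled regions goes back to Colin de Verdière [15], who varies the metric or the domain. Here the operator and the domain are fixed, and the geometry is formed by the active set.

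## 2.1 The reference state

Let $q$ be an even integer and $\eta=qh$. Throughout, $q$ is large and $\eta$ is small, in terms of $g,a,b$ only. Let $0\le\chi\le1$ be a piecewise polynomial cutoff that vanishes within distance $\eta/2$ of $\partial\Omega$, equals $1$ at distance at least $\eta$, and has derivatives of order $j\le3$ bounded by $O(\eta^{-j})$. For a rational constant $0<\varrho\le1/4$, fixed below, define

$$\bar u(y)=\chi(hy)\Big[b-(b-a)\sum_{j\in\mathbb Z^2}\Big(1-\varrho^{-2}\big|y/q-j-(\tfrac12,\tfrac12)\big|^2\Big)_+^4\Big].$$

Then $\bar u\in C$. We write $L=L_{\bar u}$.

The lines $y_1\in q\mathbb Z$ and $y_2\in q\mathbb Z$ divide the grid into *cells*. A *street node* is a node within distance $q/4$ of one of these lines and at distance at least $q$ from the boundary. We have $\bar u=b$ at street nodes, and $\bar u=a$ at the center of every cell on which $\chi=1$.

Since $\bar u$ touches both bounds in each such cell, feasible directions satisfy a strong Poincaré inequality.

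**Lemma 2.1.** *There is an absolute constant $c_*$ such that*

$$\|w\|\le c_*\eta^2\|Aw\| \tag{2.1}$$

*whenever $w=u-\bar u$ with $u\in C$, or $w$ vanishes at all street nodes.*

*Proof.* Let $\tilde w$ be the sine polynomial of degree at most $n$ in each variable that interpolates $w$. Comparing continuous and discrete eigenvalues gives

$$\|D^2\tilde w\|_{L^2}=\|\Delta\tilde w\|_{L^2}\le\tfrac{\pi^2}4\|Aw\|.$$

Cover $\Omega$, with bounded overlap, by squares $\Sigma\subseteq\overline\Omega$ of side $4\eta$. Each contains a cell at distance at least $\eta$ from $\partial\Omega$. By the Sobolev and Poincaré inequalities, there is an affine function $\lambda$ with

$$|\tilde w-\lambda|\le e_\Sigma\ \text{ on }\Sigma,\qquad e_\Sigma\lesssim\eta\|D^2\tilde w\|_{L^2(\Sigma)}.$$

In the first case, $\lambda\le e_\Sigma$ at the corners of the cell and $\lambda\ge-e_\Sigma$ at its center. The value at the center is the mean of the values at opposite corners, so $|\lambda|\le3e_\Sigma$ at all four corners. In the second case this bound is immediate. Hence $|\tilde w|\lesssim e_\Sigma$ on $\Sigma$. Squaring and summing over the nodes and the squares proves (2.1). □

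We fix the constant

$$c_0=\big(16\,c_*^2\max_{[a,b]}|g''|\big)^{-1}.$$

## 2.2 Wires

For $\|r\|_\infty\le c_0\eta^{-4}$, consider the scaled Hessian

$$M=h^4\big(L^2+\operatorname{diag}(r\,g''(\bar u))\big). \tag{2.2}$$

Away from the boundary, its entries are as follows, up to the symmetries of the grid.

| Offset | Entry |
|---|---|
| $(0,0)$ | $20+O(h^2+q^{-4})$ |
| $(1,0)$ | $-8+O(h^2)$ |
| $(1,1)$ | $2$ |
| $(2,0)$ | $1$ |
| distance at least $3$ | $0$ |

In particular $\|M\|\lesssim1$. We write $M_Z$ for the principal block on a set $Z$.

A *wire* is a sequence of nodes joined by steps parallel to the axes, of length two (*long*) or one (*short*). Nonconsecutive nodes must have distance at least three. At most two steps are short, and the first and last steps are long. The *length* of a wire is the sum of its step lengths.

**Lemma 2.2** (Elimination of a wire). *On a wire of sufficiently large length $\ell$, the block of $M$ on the inner nodes is at least $10I$. Eliminating it lowers each end diagonal entry by at most $1/10$ and creates an entry $t$ between the ends, with*

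$$5^{-\ell}\le|t|\le4^{-\ell}.$$

*A straight wire of even length between given ends can be chosen to produce either sign of $t$.*

*Proof.* The inner block is tridiagonal, and its off-diagonal row sums are at most $9.1$ in modulus. This gives the first two claims.

If there are $k=\ell/2+O(1)$ inner nodes, then $t$ is $(-1)^k$ times the product of the $k+1$ step entries, divided by the determinant of the inner block. The pivots of that block lie in $[19,21]$, except after a short step, where they lie in $[16,21]$. Thus $21^{-\ell/2}\lesssim|t|\lesssim19^{-\ell/2}$, which implies the stated bounds.

The sign of $t$ is $(-1)^{j-1}$, where $j$ is the number of long steps. Replacing one long step by two separated short steps reverses it. □

## 2.3 The network

Let $\mathcal G$, $W$ and $B$ be given by Lemma 1.5. Let $\kappa$ be an integer constant, fixed below, and put $\ell=4(\kappa+6)q$. Choose $q$ as the largest even integer with $(2W+2)\ell\le n+1$.

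By enlarging $W$ to a suitable constant if necessary, we make $\kappa\eta$ small. Also $\eta^{-1}\le\operatorname{poly}(m)$. If $n$ exceeds a polynomial in $m$ and the bit length of $Q$, then

$$q\ge\sqrt n,\qquad \max|B_{ij}|\le2^\ell .$$

We call the vertices of $\mathcal G$ and the midpoints of its edges *junctions*. Place them on $\ell\mathbb Z^2$, at distance at least $\ell$ from the boundary, and join adjacent junctions by straight wires of length $\ell$. An edge $ij$ of $\mathcal G$ then consists of two wires, with entries $t_{ij}$ on the side of $i$ and $t_{ji}$ on the side of $j$. We choose their signs so that

$$-t_{ij}t_{ji}/B_{ij}>0. \tag{2.3}$$

Every junction has an unused axis direction, in which we attach a *resonator*. We describe it for the downward direction and rotate it otherwise. Translate coordinates by a vector in $q\mathbb Z^2$ so that the junction is $e=((\kappa+1)q,(\kappa+5)q)$.

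- The *room* is $U=\{0,\dots,\kappa q\}^2$.
- The *enclosure* is $R=\{-q,\dots,(\kappa+2)q\}\times\{-q,\dots,(\kappa+2)q+1\}$.
- The *stem* is a wire starting at a node $p\in\{0,\dots,\kappa q\}\times\{\kappa q+1,\kappa q+2\}$, to be chosen. It goes up to row $\kappa q+10$, right to column $(\kappa+1)q$, and up to $e$. Each of the first two pieces has at most one short step, away from its ends. The last piece has none, so it jumps over the top side of $R$.
- The *tuning node* is the stem node $s=((\kappa+1)q,(\kappa+3)q)$.

The resonator $Z$ is the union of the room and the stem, without $e$. The *network* is the union of all junctions, wires and resonators.

Let $P$ be the set of street nodes outside the network. These nodes will be held at the upper bound. Let $D$ be the set of nodes belonging neither to $P$ nor to the network.

Once $P$ is deleted, $M$ has no couplings between the parts other than the intended ones. A room is coupled only to its node $p$, different wires are coupled only through their common junction, and $D$ is not coupled to the network. This follows from the table, since all other pairs have distance at least three.

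Let $S$ be $P$ with the interiors of the enclosures removed, and define $\psi$ by

$$\psi=1\ \text{ on }S,\qquad L\psi=0\ \text{ outside }S.$$

Neither $S$ nor $\psi$ depends on $p$. The maximum principle gives

$$0\le\psi\le1,\qquad L\psi\ge g'(b)>0\ \text{ on }S. \tag{2.4}$$

The function $\psi$ minimizes $\langle Lv,v\rangle$ among the functions equal to $1$ on $S$. Comparison with $\chi$ therefore gives $|\psi|_{H^1}\lesssim\eta^{-1}$.

The boundary of every enclosure lies in $S$, and $A(1-\psi)\lesssim1$ inside. Comparison with a quadratic shows that $1-\psi\lesssim(\kappa\eta)^2$ there, so $\psi\ge1/2$ in every room.

Finally, each node of $Z$ outside its enclosure has all four neighbors in $S$. By the periodicity and rotational symmetry of $\bar u$, the pair $(\bar u,\psi)$ is thus the same on all resonators, provided we use the same $p$ in each.

## 2.4 Resonance

Let $M(\tau)$ be the matrix (2.2) for $r=-\tau\psi$.

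**Lemma 2.3** (Resonance). *The constants $\varrho,\kappa$ and the node $p$ can be chosen so that, for some $\tau_*$ with $1\lesssim\tau_*\le\frac12c_0\eta^{-4}$, the block $M(\tau_*)_Z$ is positive semidefinite and singular, while*

$$M(\tau_*)_{Z\setminus\{s\}}\succeq2^{-O(n)}I.$$

*The node $p$, and any polynomial number of digits of $\tau_*$, can be computed in time $\operatorname{poly}(n)$.*

*Proof.* **Step 1: the room alone.** Let $\tau_1$ be the first $\tau>0$ at which $M(\tau)_U$ ceases to be positive definite. Take

$$\theta(y)=\sin^2\frac{\pi y_1}{\kappa q}\,\sin^2\frac{\pi y_2}{\kappa q}\quad\text{on }U,$$

extended by zero. Only a fraction $O(\varrho^2)$ of the nodes of $U$ have $\bar u\ne b$. Hence

$$\|L\theta\|^2\lesssim(\kappa\eta)^{-2},\qquad \langle\psi g''(\bar u),\theta^2\rangle\ge\Big(\frac9{128}g''(b)-O(\varrho^2)\Big)(\kappa\eta)^2,$$

with constants independent of $\kappa$ and $\varrho$. Fix $\varrho$ small. Then $\tau_1\lesssim(\kappa\eta)^{-4}$, and we fix $\kappa$ so large that $\tau_1\le\frac12c_0\eta^{-4}$.

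**Step 2: the choice of $p$.** Let $\phi$ be a null vector of $M(\tau_1)_U$ with $|\phi|=1$, extended by zero. For $(i,j)\in U$, the value $(M(\tau_1)\phi)(i,j+2)$ is $\phi(i,j)$ plus a bounded combination of values of $\phi$ in higher rows. This value is zero unless $(i,j+2)$ lies in one of the two rows above $U$. Solving row by row from the top shows that some admissible $p$ satisfies

$$|(M(\tau_1)\phi)(p)|\ge2^{-O(n)}.$$

Adding to $\phi$ a suitable multiple of the unit vector at $p$ gives a bounded vector on which the quadratic form of $M(\tau_1)$ is at most $-2^{-O(n)}$.

Let $\tau_*$ be the first $\tau>0$ at which $M(\tau)_Z$ ceases to be positive definite. Since $M(\tau)$ is Lipschitz in $\tau$,

$$\tau_1-\tau_*\ge2^{-O(n)}. \tag{2.5}$$

Moreover $\tau_*\gtrsim1$, because $L^2\succeq256I$. As $M(\tau)$ is affine in $\tau$,

$$M(\tau_*)_U\succeq(1-\tau_*/\tau_1)\,M(0)_U\succeq2^{-O(n)}I. \tag{2.6}$$

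**Step 3: removing $s$.** The set $Z\setminus\{s\}$ has two uncoupled parts. The part between $s$ and $e$ is covered by Lemma 2.2.

On the other part, let $v$ be a unit eigenvector with smallest eigenvalue $\lambda\ge0$, extended by zero. Since $M(\tau_*)_Z$ is positive semidefinite and bounded,

$$|M(\tau_*)_Zv|\lesssim\sqrt\lambda .$$

The row of $s$ bounds $v$ at the preceding stem node. The row of that node bounds $v$ at the one before it, and so on. All step entries have modulus at least one, so $|v(y)|\le2^{O(n)}\sqrt\lambda$ on the whole stem, including $p$. The rows in $U$ and (2.6) give the same bound on $U$. Since $|v|=1$, we conclude that $\lambda\ge2^{-O(n)}$.

**Step 4: computation.** For each $p$, the number $1/\tau_*$ is the largest eigenvalue of a symmetric pencil whose definite matrix is $M(0)_Z\succeq256h^4I$. It can be approximated in time polynomial in $n$ and the number of digits. Trying all $p$, with $O(n)$ digits, we find one for which (2.5) holds with at least half the guaranteed gap. This is all that (2.6) and Step 3 require. □

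## 2.5 Exact realization of a matrix

We now combine the preceding lemmas. Let $T$ be the set of junctions corresponding to the indices of $Q$, and let $Y=\Omega_h\setminus(P\cup T)$.

**Proposition 2.4** (Prescribed reduced Hessian). *Let $Q$ be a symmetric integer matrix of order $2m$, and let $n$ exceed a suitable polynomial in $m$ and the bit length of $Q$. Put $\sigma=8^{-\ell}$. There is a grid function $\bar r$ such that:*

*(a) $L\bar r\le0$ on $P$, and $L\bar r=0$ outside $P$;*

*(b) $\|\bar r\|_\infty\le c_0\eta^{-4}$ and $|\bar r|_{H^1}\lesssim\eta^{-5}$;*

*(c) for $r=\bar r$, the block $M_{Y\cup T}$ reduces to $\sigma Q$ on $T$, and $M_Y\succeq2^{-\operatorname{poly}(n)}I$.*

*Any polynomial number of digits of $\bar r$ can be computed in time $\operatorname{poly}(n)$.*

*Proof.* Start from $M(\tau_*)$. For each junction $e$, add a number $\epsilon_e>0$ to the diagonal entry at its tuning node. We first determine these numbers, and then realize them through the residual.

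Eliminate the inner nodes of the wires between junctions, and all sets $Z\setminus\{s\}$. By Lemma 2.3, the diagonal entry left at $s$ is exactly $\epsilon_e$. The node $s$ is now coupled only to $e$, by an entry $t_0$ with $5^{-2q}\le|t_0|\le4^{-2q}$. The diagonal entry left at $e$ is a number $\Delta_e\in[19,21]$ that does not depend on any $\epsilon_{e'}$. Eliminating $s$ replaces it by $\Delta_e-t_0^2/\epsilon_e$. Therefore any value $d_e\in[-4,4]$ is obtained by taking

$$\epsilon_e=\frac{t_0^2}{\Delta_e-d_e}. \tag{2.7}$$

For the midpoint of an edge $ij$ and for a vertex $i$ we prescribe, respectively,

$$d_{ij}=-\frac{t_{ij}t_{ji}}{\sigma B_{ij}},\qquad d_i=\sigma B_{ii}+\sum_{j\sim i}\frac{t_{ij}^2}{d_{ij}} .$$

By (2.3), Lemma 2.2 and $1\le|B_{ij}|\le2^\ell$,

$$2^{-O(n)}\le d_{ij}\le2^{-\ell},\qquad \frac{t_{ij}^2}{d_{ij}}=\sigma|B_{ij}|\frac{|t_{ij}|}{|t_{ji}|}\le\Big(\frac5{16}\Big)^{\ell}.$$

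So all these values are admissible. Eliminating the midpoints leaves exactly $\sigma B$, which reduces to $\sigma Q$.

The remaining block $M_D$ is uncoupled from the network. Functions supported on $D$ vanish at street nodes. Lemma 2.1 and the choice of $c_0$ then give $\langle Mw,w\rangle\ge\frac12h^4\|Aw\|^2$ for such functions.

All blocks eliminated along the way are positive definite, with determinants at least $2^{-\operatorname{poly}(n)}$. For the last block we use the fact that $B$ has integer entries. Hence $M_Y$ is positive definite with $\det M_Y\ge2^{-\operatorname{poly}(n)}$. Since $\|M_Y\|\lesssim1$, its smallest eigenvalue is at least $2^{-\operatorname{poly}(n)}$.

It remains to define $\bar r$. Let $s_e$ be the tuning node of $e$, and let $s_e'$ be a neighbor of $s_e$ in a direction perpendicular to the stem. Set

$$\bar r=-\tau_*\psi+\sum_e\frac{\epsilon_e}{h^4g''(b)}\Big(\mathbf 1_{s_e}+\big(4+h^2g'(b)\big)\mathbf 1_{s_e'}\Big).$$

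Since $s_e'\in P$, this changes $M(\tau_*)_{Y\cup T}$ exactly as required, proving (c).

Applying $L$ to the function in parentheses gives zero at $s_e$, and a function supported in $S$. Moreover $\epsilon_e\le4^{-4q}$ with $q\ge\sqrt n$, so the correction is smaller than any fixed power of $h$ for large $n$. Thus (a) follows from (2.4) and $\tau_*\gtrsim1$, and (b) follows from the bounds on $\psi$ and $\tau_*$.

Apart from the computation of $\tau_*$, we have used only evaluations of $g',g''$, arithmetic, and inverses of norm at most $2^{\operatorname{poly}(n)}$. Polynomial working precision therefore suffices. □

# Chapter 3. Complexity of stationary points

Proposition 2.4 describes $\Phi$ near one point. A reduction must control every stationary point, since an algorithm may return any of them. Lemma 2.1 provides this global control.

## 3.1 Localization of all stationary points

Let $Q,\hat c,\alpha$ be given by Lemma 1.3, and apply Proposition 2.4. We regard $\hat c$ as a grid function supported on $T$. For a small parameter $\delta>0$, define

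$$\hat u=\begin{cases}(1-\delta^2)\bar u&\text{on }Y,\\ b&\text{on }P\cup T,\end{cases}\qquad \mu=L\bar r-\delta\mathbf 1_P-\delta^3h^{-4}\sigma\hat c,$$

$$\hat r=L_{\hat u}^{-1}\mu,\qquad z=A\hat u+g(\hat u)-\hat r. \tag{3.1}$$

Then $F(\hat u)=\hat r$ and $\nabla\Phi(\hat u)=\mu$. The term of order $\delta$ holds $P$ at the upper bound. The term of order $\delta^2$ moves $Y$ away from both bounds. The term of order $\delta^3$ carries the linear part of the quadratic program.

We write $O^*(t)$ for a quantity bounded by $2^{\operatorname{poly}(n)}t$, with a polynomial independent of $\delta$.

**Lemma 3.1** (Localization). *Let $\delta=2^{-\pi(n)}$ for a sufficiently large polynomial $\pi$. If $u$ is $\delta^7$-stationary for the data (3.1), then $\xi=\delta^{-3}(b-u|_T)$ satisfies (1.4).*

*Proof.* Put $w=u-\hat u$. We have $\hat r=\bar r+O^*(\delta)$, so $\|\hat r\|_\infty\le2c_0\eta^{-4}$. On $P$, both $\mu$ and $w$ are nonpositive, and $\mu$ vanishes on $Y$. Hence $\langle\mu,w\rangle\ge-O^*(\delta^3|w|)$. Taking $v=\hat u$ in (1.2) gives

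$$\langle\nabla\Phi(u)-\mu,w\rangle\le\delta^7+O^*(\delta^3|w|). \tag{3.2}$$

Changing $u$ at a single node in (1.2) gives

$$\nabla\Phi(u)(y)\,(u(y)-t)\le h^{-2}\delta^7\qquad\text{for all }y\in\Omega_h,\ t\in[a,b]. \tag{3.3}$$

**Step 1: $w=O^*(\delta^2)$.** By (1.1), the left side of (3.2) equals

$$\big\langle Aw+g(u)-g(\hat u),\,Aw+g'(u)w\big\rangle+\big\langle(g'(u)-g'(\hat u))\hat r,\,w\big\rangle .$$

This is at least

$$\tfrac34\|Aw\|^2-\big(\max|g''|\,\|\hat r\|_\infty+O(1)\big)\|w\|^2 .$$

Lemma 2.1, applied to $u-\bar u$, yields $\|w\|^2\le2c_*^2\eta^4\|Aw\|^2+O^*(\delta^4)$. By the choice of $c_0$, and since $\eta$ is small, the left side of (3.2) is at least $\frac14\|Aw\|^2-O^*(\delta^4)$. This proves the claim.

**Step 2: $w=O^*(\delta^3)$.** Since $g\in C^3$, Step 1 and Taylor's formula give

$$\nabla\Phi(u)=\mu+h^{-4}Mw+O^*(\delta|w|). \tag{3.4}$$

In particular $\nabla\Phi(u)\le-\delta/2$ on $P$. By (3.3) with $t=b$, we obtain $w|_P=O^*(\delta^6)$.

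Let $v$ vanish on $P$ and be nonpositive on $T$. Completing the square and using Proposition 2.4(c), we have

$$v^\top Mv=\tilde v^\top M_Y\tilde v+\sigma\,v_T^\top Qv_T,\qquad \tilde v=v_Y+M_Y^{-1}M_{YT}v_T .$$

By Lemma 1.3, this is at least $2^{-\operatorname{poly}(n)}|v|^2$. Apply this bound to $w$ with its values on $P$ set to zero. Then (3.2) and (3.4) give

$$|w|^2=O^*\big(\delta|w|^2+\delta^3|w|+\delta^7\big).$$

The first term can be absorbed, and the claim follows.

**Step 3: the conditions on $T$.** On $Y$, the point $\hat u$ has distance at least $\delta^2\min(b,-a)$ from both bounds. By Step 2, the point $u$ retains half this distance. Thus (3.3) gives $\nabla\Phi(u)|_Y=O^*(\delta^5)$, and (3.4) gives $(Mw)|_Y=O^*(\delta^4)$.

Eliminating $w|_Y$, we find $(Mw)|_T=\sigma Q\,w|_T+O^*(\delta^4)$. Since $w|_T=-\delta^3\xi$,

$$\nabla\Phi(u)|_T=-\delta^3h^{-4}\sigma\,(Q\xi+\hat c)+O^*(\delta^4).$$

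Here $\xi\ge0$ and $\xi=O^*(1)$. Using (3.3) with $t=a$ and with $t=b$, we obtain

$$(Q\xi+\hat c)_i\ge-O^*(\delta),\qquad \xi_i(Q\xi+\hat c)_i\le O^*(\delta).$$

For $\pi$ large enough, both errors are at most $\alpha$. □

## 3.2 Main results

We can now state the embedding of quadratic programs into (P).

**Theorem 3.2** (Embedding with mesh-independent data bounds). *Let Assumption 1 hold. Let $f$ be a quadratic function on $[0,1]^m$ as in Section 1.2, with coefficients smaller than $2^k$ in modulus. For every $n\ge\operatorname{poly}(m+k)$, one can compute in time $\operatorname{poly}(n)$ rational data $z$, rational numbers $\varepsilon,\delta>0$, and nodes $y_1,\dots,y_m$ such that:*

*(i) $\|z\|_\infty+|z|_{H^1}\le\operatorname{poly}(m)$, independently of $n$ and $k$;*

*(ii) for every $\varepsilon$-stationary point $u$ of (P), the vector with components*

$$x_i=\min\{1,\ \delta^{-3}(b-u(y_i))\}$$

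*satisfies (1.3).*

*Proof.* Take $\delta$ from Lemma 3.1 and put $\varepsilon=\delta^7/2$. Let $y_1,\dots,y_m$ be the nodes of $T$ that correspond to $x$ in $\xi=(x,x')$.

By Proposition 2.4 and Assumption 1, we can compute a rational approximation of the data (3.1) with error at most $\delta^8$. This changes $\nabla\Phi$ by $O^*(\delta^8)$, uniformly on $C$. Every $\varepsilon$-stationary point for the rounded data is therefore $\delta^7$-stationary for the exact data. Lemmas 3.1 and 1.3 give (ii).

Finally, $z=A\bar u+g(\bar u)-\bar r+O^*(\delta)$. The function $\bar u$ vanishes near the boundary, and its difference quotients of order $j\le3$ are $O(\eta^{-j})$. Together with Proposition 2.4(b), this gives

$$\|z\|_\infty+|z|_{H^1}\lesssim\eta^{-5}\le\operatorname{poly}(m).\qquad\square$$

**Theorem 3.3** (CLS-completeness). *Let Assumption 1 hold and fix $\gamma>0$. Then* STAT *is CLS-hard, even when restricted to data with*

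$$\|z\|_\infty+|z|_{H^1}\le h^{-\gamma}. \tag{3.5}$$

*If, in addition, $g(u)=e^u$ or $g$ is a polynomial with rational coefficients, then* STAT *is CLS-complete.*

*Proof.* In Theorem 3.2, choose $n$ polynomial in $m+k$ and so large that (i) implies (3.5). This is a polynomial-time reduction from the CLS-hard problem (1.3).

For membership, we use the following result of [11]: computing an approximate KKT point on a box belongs to CLS when the objective and its gradient are given by well-behaved arithmetic circuits and a Lipschitz constant is supplied. Explicit polynomials of polynomially bounded degree have such circuits, which covers polynomial $g$. For $g(u)=e^u$, replace $g$ by a Taylor polynomial. A degree polynomial in the input length changes the left side of (1.2) by at most $\varepsilon/2$. □

**Corollary 3.4** (No global linear rate with polynomial constants). *Let Assumption 1 hold and fix $\gamma>0$. Suppose that a method computes feasible iterates $u_j$ in time polynomial in $j$ and the input length. Suppose also that, for some polynomial $\pi$ and all data satisfying (3.5), the distance from $u_j$ to the set of stationary points is at most*

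$$2^{\pi(n)}\big(1-1/\pi(n)\big)^j .$$

*Then every problem in CLS can be solved in polynomial time.*

*Proof.* Such a method solves STAT after a number of iterations polynomial in $n$ and $\log(1/\varepsilon)$. □

The corollary allows any initialization, damping rule, line search, trust region or hierarchy of coarse models that can be implemented in polynomial time.

**Remark 3.5** (On the accuracy). The tolerance in Theorem 3.2 is $2^{-\operatorname{poly}(n)}$, far below the discretization error. A superpolynomially small tolerance is unavoidable, because the projected gradient method solves STAT in time polynomial in the input length, $\|z\|_\infty$ and $1/\varepsilon$. The results restrict the convergence rates that can hold for all data. We do not claim that they explain the plateaus observed in [1], where the scaled projection is computed inexactly.

# Chapter 4. The Proximal Gauss–Newton method in the $\ell^1$ norm

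In this chapter we keep the equation and the box, and change only the norm:

$$\min_{u\in C}\ \|F(u)\|_1,\qquad \|v\|_1=h^2\sum_y|v(y)|. \tag{4.1}$$

We assume that $g\in C^1([a,b])$ and $g'>0$. When the solution of $F(u)=0$ is feasible, it solves both (P) and (4.1). Otherwise their minimizers generally differ.

The analysis combines three classical ideas: the $L^1$ accretivity of semilinear operators [16], fast Gauss–Newton convergence at sharp minima [17], and monotone convergence of Newton's method for convex maps [18].

## 4.1 A sharp minimum

Let $u^\dagger\in C$ be the solution of the double obstacle problem

$$F(u^\dagger)\le0\ \text{ where }u^\dagger>a,\qquad F(u^\dagger)\ge0\ \text{ where }u^\dagger<b. \tag{4.2}$$

It exists and is unique, since $F$ is the gradient of a strictly convex function.

**Lemma 4.1.** *For every $v\in C$,*

$$\|F(v)\|_1\ge\|F(u^\dagger)\|_1+\|g(v)-g(u^\dagger)\|_1 .$$

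*The same holds if $g$ is replaced by a different continuous, strictly increasing function at each node.*

*Proof.* Put $w=v-u^\dagger$. Define $\varsigma=\operatorname{sign}F(u^\dagger)$ where $F(u^\dagger)\neq0$, and $\varsigma=\operatorname{sign}w$ elsewhere. By (4.2), $\varsigma(y)$ is a subgradient of the absolute value at $w(y)$.

Extend $w$ and $\varsigma$ by zero on the boundary. Then $(\varsigma(y)-\varsigma(y'))(w(y)-w(y'))\ge0$ on every edge, so $\langle\varsigma,Aw\rangle\ge0$. Consequently,

$$\|F(v)\|_1\ge\langle\varsigma,F(v)\rangle=\|F(u^\dagger)\|_1+\langle\varsigma,Aw\rangle+\|g(v)-g(u^\dagger)\|_1,$$

which proves the claim. □

## 4.2 Convergence analysis

The undamped Proximal Gauss–Newton iteration for (4.1) is

$$u_{j+1}=\operatorname*{argmin}_{v\in C}\ \|F(u_j)+L_{u_j}(v-u_j)\|_1. \tag{4.3}$$

**Theorem 4.2** (Global convergence). *For every mesh and all data, $u^\dagger$ is the only stationary point of (4.1), and (4.3) is uniquely defined. If $g(u)=e^u$, then for every $u_0\in C$ the errors $e_j=\|u_j-u^\dagger\|_\infty$ satisfy*

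$$e_{j+1}\le e_j-1+\exp(-e_j)\le\tfrac12e_j^2\qquad(j\ge1).$$

*In this case, for $0<\varepsilon\le1$, an error at most $\varepsilon$ is reached within $2(b-a)+\log_2\log_2(2/\varepsilon)+3$ steps.*

*Proof.* Apply Lemma 4.1 to the linearized equation. It shows that (4.3) has exactly one minimizer, namely the solution of the linearized double obstacle problem.

A point is stationary for (4.1), in the sense that all feasible directional derivatives are nonnegative, if and only if it minimizes its own convex linearized problem. This is equivalent to (4.2).

Now let $g(u)=e^u$ and $\varphi(t)=t-1+e^{-t}\ge0$. Let $\rho$ be the linearized residual at $u_{j+1}$, and put $w=u_{j+1}-u^\dagger$. Then

$$\rho-F(u^\dagger)=L_{u_j}w-e^{u_j}\varphi(u_j-u^\dagger).$$

By the two obstacle conditions, the left side is nonnegative where $w<0$ and nonpositive where $w>0$.

At a negative minimum of $w$ we would have $L_{u_j}w<0$, a contradiction. Thus $u_j\ge u^\dagger$ for all $j\ge1$. At a positive maximum of $w$,

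$$e^{u_j}w\le L_{u_j}w\le e^{u_j}\varphi(u_j-u^\dagger).$$

Since $\varphi$ increases on $[0,\infty)$, we obtain $e_{j+1}\le\varphi(e_j)\le e_j^2/2$ for $j\ge1$.

Finally, $e_1\le b-a$. While $e_j\ge1$, each step lowers the error by more than $1/2$. Once $e_j\le1$, we have $e_{j+i}\le2\cdot2^{-2^i}$. Adding the two counts proves the last claim. □

Each step (4.3) is a linear second-order obstacle problem, whereas a PGN step for (P) is a fourth-order one.

# Conclusions & Outlook

We have asked whether the fast local convergence of Proximal Gauss–Newton methods on (P) can be made global. For $g(u)=e^u$ on the unit square, the answer depends on the norm of the residual.

- For least squares, computing any stationary point to high accuracy is CLS-complete, even for data that grow more slowly than a prescribed power of $1/h$. A global linear rate with polynomial constants and polynomial iteration cost would place all of CLS in polynomial time.
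- For the $\ell^1$ residual, there is a single stationary point. The undamped method converges to it globally and quadratically, with no condition on the residual and with constants independent of the mesh.

Several questions remain open:

- **Uniformly bounded data.** Our bound on $z$ is independent of the mesh but grows with the size of the embedded program. We do not know whether hardness persists under one fixed bound.
- **One space dimension.** The reduction uses planar networks, and does not cover the one-dimensional problem of [1].
- **Other norms.** It would be useful to know whether $p=1$ is the only finite exponent for which the $\ell^p$ residual problem is tractable at high accuracy.

# Bibliography

[1] C. M. Graziani, *Proximal Gauss–Newton method in a multilevel framework*, Master's thesis, Università degli Studi di Genova, 2025/2026.

[2] S. Salzo and S. Villa, *Convergence analysis of a proximal Gauss–Newton method*, Computational Optimization and Applications, vol. 53, pp. 557–589, 2012.

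[3] S. G. Nash, *A multigrid approach to discretized optimization problems*, Optimization Methods and Software, vol. 14, pp. 99–116, 2000.

[4] S. Gratton, M. Mouffe, Ph. L. Toint, and M. Weber-Mendonça, *A recursive $\ell_\infty$-trust-region method for bound-constrained nonlinear optimization*, IMA Journal of Numerical Analysis, vol. 28, 2008.

[5] H. Calandra, S. Gratton, E. Riccietti, and X. Vasseur, *On high-order multilevel optimization strategies*, SIAM Journal on Optimization, vol. 31, 2021.

[6] A. Ahmad Ali, K. Deckelnick, and M. Hinze, *Global minima for semilinear optimal control problems*, Computational Optimization and Applications, vol. 65, pp. 261–288, 2016.

[7] D. Pighin, *Nonuniqueness of minimizers for semilinear optimal control problems*, Journal of the European Mathematical Society, vol. 25, 2023. arXiv:2002.04485.

[8] C. Christof and D. Hafemeyer, *On the nonuniqueness and instability of solutions of tracking-type optimal control problems*, Mathematical Control and Related Fields, vol. 12, 2022. arXiv:2007.08250.

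[9] C. Esteve-Yagüe, R. Tsai, and S. Osher, *When does least-squares residual minimization solve a differential equation?*, arXiv:2609.35716, 2026.

[10] C. Daskalakis and C. Papadimitriou, *Continuous local search*, Proceedings of SODA, 2011.

[11] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, *The complexity of gradient descent: CLS = PPAD ∩ PLS*, Journal of the ACM, vol. 70, 2023.

[12] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, Proceedings of STOC, 2024.

[13] R. Oliveira and B. M. Terhal, *The complexity of quantum spin systems on a two-dimensional square lattice*, Quantum Information and Computation, vol. 8, 2008.

[14] R. Tamassia and I. G. Tollis, *Planar grid embedding in linear time*, IEEE Transactions on Circuits and Systems, vol. 36, 1989.

[15] Y. Colin de Verdière, *Construction de laplaciens dont une partie finie du spectre est donnée*, Annales scientifiques de l'École Normale Supérieure, vol. 20, 1987.

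[16] H. Brezis and W. A. Strauss, *Semi-linear second-order elliptic equations in $L^1$*, Journal of the Mathematical Society of Japan, vol. 25, 1973.

[17] J. V. Burke and M. C. Ferris, *A Gauss–Newton method for convex composite optimization*, Mathematical Programming, vol. 71, 1995.

[18] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.
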